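\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cerg}{C_{m_t,m_r}^{m,\rho}}
\newcommand{\F}{F_{m_t,m_r}^{m}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bc}{\mathbf{c}}

\begin{document}

\title{A Short Proof of the Ergodic Capacity Bounds for MIMO Jacobi Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lossless, strongly coupled optical fiber with $m$ modes, of which $m_t$ are excited and $m_r$ are detected, is described by an $m_r\times m_t$ corner of a Haar unitary matrix. Nafkha and Bonnefoi bounded the ergodic capacity of this channel, known to the receiver only, using Jacobi polynomials and a factorization theorem for matrix beta determinants. This letter reads both of their bounds off the base-times-height formula for a Gram determinant. The only probabilistic computations concern a single random unit vector, and they are given in full. The proof covers all $m_t\le m_r\le m$ and every signal-to-noise ratio (SNR), measured per excited mode. It also gives a slightly sharper lower bound and the low and high SNR asymptotics.
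\end{abstract}

\begin{IEEEkeywords}
Ergodic capacity, Jacobi MIMO channel, Haar unitary matrix, Gram determinant.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{pace-division} multiplexing raises the throughput of an optical fiber by sending data over several modes or cores. These paths mix during propagation, so the link is a multiple-input multiple-output (MIMO) channel \cite{Winzer}. Dar, Feder and Shtaif \cite{DFS} modeled it by a corner of a Haar unitary matrix and wrote its ergodic capacity as an integral of Jacobi polynomials. An integral lower bound was drawn from this formula in \cite{BN}, and closed-form upper and lower bounds were obtained by Nafkha and Bonnefoi \cite{NB}.

The proofs in \cite{NB}, the only ones we know for these two bounds, first identify the law of the channel with the Jacobi ensemble. The upper bound then uses the one-point eigenvalue density, together with the orthogonality and the three-term recurrence of Jacobi polynomials. The lower bound uses Minkowski's determinant inequality, Kshirsagar's factorization of the determinant into independent beta variables \cite{Kshirsagar,Rouault}, and the digamma function. This letter contributes: (\textbf{i}) a self-contained proof of both bounds that invokes none of these results, and no Wishart matrix in their place; (\textbf{ii}) from the same lines, a slightly sharper lower bound and the removal of the hypothesis $m_t+m_r\le m$. Throughout, $m_t\le m_r\le m$ and the SNR is measured per excited mode.

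The ingredients are classical, and our contribution is the short route through them. Bounding a MIMO determinant one column at a time is due to Foschini and Gans \cite{FG}, for Rayleigh fading. The convexity of $\ln(1+\rho e^x)$ is used as in \cite{Oyman,NB}. Conditioning on the preceding columns goes back to Bartlett \cite{Bartlett}. The law \eqref{eq:law} that we derive in this way is the known beta law of a Gram--Schmidt height; see \cite[Sec.~2]{Rouault} and, for square corners, \cite{Forrester,Dong}. Identity \eqref{eq:tail} is familiar from order statistics \cite{Renyi}.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:bounds} proves the bounds and the asymptotics. Section~\ref{sec:num} checks them on an example, and Section~\ref{sec:concl} concludes.

\section{Problem formulation}
\label{sec:model}
Let $\bT$ be an $m\times m$ Haar unitary matrix and let $\bH$ be its upper-left $m_r\times m_t$ corner. The channel is
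\begin{equation}
\mathbf{y}=\sqrt{\rho}\,\bH\mathbf{x}+\mathbf{z},
\end{equation}
where each entry of $\mathbf{x}$ has unit power, $\mathbf{z}$ is standard complex Gaussian noise, and $\rho\ge0$ is the SNR per excited mode. When only the receiver knows $\bH$, the ergodic capacity is \cite{DFS}
\begin{equation}
\Cerg=\E\left[\ln\det\left(\bI_{m_t}+\rho\,\bH^\dag\bH\right)\right].
\label{eq:cap}
\end{equation}
This is symmetric in $m_t$ and $m_r$, because $\bT^\dag$ is also Haar and $\bH^\dag\bH$, $\bH\bH^\dag$ share their nonzero eigenvalues. Assuming $m_t\le m_r$ therefore loses nothing.

Equation (3) of \cite{NB} prints $\rho/m_t$ in place of $\rho$, but the proofs there are carried out for \eqref{eq:cap}. This is the reading under which both bounds hold, as explained after Corollary~\ref{cor:high}. For a total power constraint, replace $\rho$ by $\rho/m_t$ on both sides of each result below.

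Write $\bt_0,\dots,\bt_{m-1}$ for the columns of $\bT$ and $\bh_0,\dots,\bh_{m_t-1}$ for those of $\bH$. We identify $\mathbb{C}^{m_r}$ with the span $R\subseteq\mathbb{C}^m$ of the first $m_r$ coordinate vectors, so that $\bh_j$ is the orthogonal projection of $\bt_j$ on $R$. We use the standard column-by-column description of Haar measure \cite[Sec.~1.2]{Meckes}: given $\bt_0,\dots,\bt_{j-1}$, the column $\bt_j$ is uniform on the unit sphere of
\begin{equation}
W_j=\{\bt_0,\dots,\bt_{j-1}\}^\perp,\qquad \dim W_j=m-j.
\label{eq:haar}
\end{equation}
Indeed, for any unitary $\mathbf{U}$ of size $m-j$, right multiplication by $\mathrm{diag}(\bI_j,\mathbf{U})$ preserves the law of $\bT$, fixes its first $j$ columns, and rotates the others within $W_j$.

\section{Bounds on the ergodic capacity}
\label{sec:bounds}
By Gram--Schmidt, $\det(\mathbf{A}^\dag\mathbf{A})$ is the product of the squared distances from each column of $\mathbf{A}$ to the span of the preceding ones. Apply this to the matrix obtained by stacking $\bI_{m_t}$ on top of $\sqrt{\rho}\,\bH$:
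\begin{multline}
\det\left(\bI_{m_t}+\rho\,\bH^\dag\bH\right)\\
=\prod_{j=0}^{m_t-1}\min_{\bc\in\mathbb{C}^j}
\Big(1+\|\bc\|^2+\rho\,\Big\|\bh_j-\sum_{i<j}c_i\bh_i\Big\|^2\Big).
\label{eq:gram}
\end{multline}
The upper bound comes from choosing $\bc=\mathbf{0}$, and the lower bound from discarding $\|\bc\|^2$.

\subsection{Upper bound}
The first statement contains \cite[Theorem~1]{NB}.

\begin{thm}
\label{thm:up}
For $1\le m_t\le m_r\le m$ and $\rho\ge0$, the capacity \eqref{eq:cap} satisfies
\begin{equation}
\Cerg\le m_t\ln\left(1+\frac{\rho\, m_r}{m}\right).
\label{eq:up}
\end{equation}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
The $m$ entries of the unit vector $\bt_j$ have the same law, so $\E\|\bh_j\|^2=m_r/m$. Taking $\bc=\mathbf{0}$ in \eqref{eq:gram} and using the concavity of the logarithm,
\[
\Cerg\le\sum_{j=0}^{m_t-1}\E\ln\left(1+\rho\|\bh_j\|^2\right)
\le m_t\ln\left(1+\frac{\rho\, m_r}{m}\right).
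\]
\end{proof}

The same mean gives the low SNR behavior.

\begin{cor}
\label{cor:low}
For $1\le m_t\le m_r\le m$, as $\rho\to0$,
\begin{equation}
\Cerg=\frac{m_tm_r}{m}\,\rho+O(\rho^2).
\end{equation}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:low}]
The entries of $\bH$ are bounded, so $\ln\det(\bI_{m_t}+\rho\,\bH^\dag\bH)=\rho\sum_j\|\bh_j\|^2+O(\rho^2)$ uniformly in $\bH$. Take expectations.
\end{proof}

\subsection{Lower bound}
For $0\le j<m_t$, put
\begin{equation}
a_j=\sum_{k=0}^{m-m_r-1}\frac{1}{m_r+k-j},
\qquad
\F=\prod_{j=0}^{m_t-1}e^{a_j},
\end{equation}
where an empty sum is zero. The constant $\F$ is that of \cite{NB}, so the next statement contains \cite[Theorem~2]{NB}.

\begin{thm}
\label{thm:low}
For $1\le m_t\le m_r\le m$ and $\rho\ge0$, the capacity \eqref{eq:cap} satisfies
\begin{align}
\Cerg&\ge\sum_{j=0}^{m_t-1}\ln\left(1+\rho\,e^{-a_j}\right)
\label{eq:sharp}\\
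&\ge m_t\ln\left(1+\frac{\rho}{\sqrt[m_t]{\F}}\right).
\label{eq:low}
\end{align}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $d_j$ be the distance from $\bh_j$ to the span of $\bh_0,\dots,\bh_{j-1}$. We first show that $\E\ln d_j^2=-a_j$.

A vector of $R$ is orthogonal to $\bh_i$ exactly when it is orthogonal to $\bt_i$. The orthogonal complement of $\bh_0,\dots,\bh_{j-1}$ in $R$ is therefore $R\cap W_j$. Hence \emph{$d_j$ is the length of the projection on $R\cap W_j$ of $\bt_j$}, which, given the preceding columns, is a uniform unit vector of $W_j$. Since $\dim(R\cap W_j)\ge m_r-j\ge1$, every $d_j$ is almost surely positive. So, almost surely, the $\bh_j$ are linearly independent and $\dim(R\cap W_j)=m_r-j$.

A uniform unit vector is a standard complex Gaussian vector divided by its length. In any orthonormal basis, the squared moduli $\xi_1,\xi_2,\dots$ of the Gaussian coordinates are independent exponential variables of mean one. Choose such a basis of $W_j$ that starts with a basis of $R\cap W_j$. Then, in distribution,
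\begin{equation}
d_j^2\overset{(d)}{=}\frac{S_{m_r-j}}{S_{m-j}},
\qquad S_n=\xi_1+\dots+\xi_n.
\label{eq:law}
\end{equation}
Since $\E e^{-s\xi_i}=1/(1+s)$ for $s\ge0$, we have, for $n\ge1$ and $x\ge0$,
\begin{align}
\Pr\left[\ln\frac{S_{n+1}}{S_n}>x\right]
&=\Pr\left[\xi_{n+1}>(e^x-1)S_n\right]\nonumber\\
&=\E\,e^{-(e^x-1)S_n}=e^{-nx}.
\label{eq:tail}
\end{align}
Thus $\ln(S_{n+1}/S_n)$ has mean $1/n$. Summing over $m_r-j\le n<m-j$ gives
\begin{equation}
\E\ln d_j^2=-a_j.
\label{eq:mean}
\end{equation}

Now let $\varphi(x)=\ln(1+\rho e^x)$. It is convex on $\mathbb{R}$, as $\varphi''(x)=\rho e^x/(1+\rho e^x)^2$. Discarding $\|\bc\|^2$ in \eqref{eq:gram} leaves the factors $1+\rho d_j^2$. Jensen's inequality, applied to each expectation and then to the average over $j$, yields
\begin{align*}
\Cerg&\ge\sum_j\E\,\varphi(\ln d_j^2)\ge\sum_j\varphi(-a_j)\\
&\ge m_t\,\varphi\Big(-\frac{1}{m_t}\sum_j a_j\Big).
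\end{align*}
These are \eqref{eq:sharp} and \eqref{eq:low}.
\end{proof}

If $\rho>0$ and $2\le m_t\le m_r<m$, then $\varphi$ is strictly convex and $a_0<a_1$, so \eqref{eq:sharp} is strictly sharper than \eqref{eq:low}. Both become exact at high SNR.

\begin{cor}
\label{cor:high}
For $1\le m_t\le m_r\le m$, as $\rho\to\infty$,
\begin{equation}
\Cerg=m_t\ln\rho-\ln\F+o(1).
\end{equation}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:high}]
The difference $\Cerg-m_t\ln\rho$ is the mean of $\ln\det(\rho^{-1}\bI_{m_t}+\bH^\dag\bH)$. This variable is at most $m_t\ln2$ for $\rho\ge1$, and it decreases to $\ln\det(\bH^\dag\bH)=\sum_j\ln d_j^2$. Monotone convergence and \eqref{eq:mean} give the claim.
\end{proof}

Corollary~\ref{cor:high} also settles the normalization. If $\rho$ were divided by $m_t$ in \eqref{eq:cap} but not in \eqref{eq:low}, the latter would exceed the capacity by $m_t\ln m_t+o(1)$ at high SNR, and so would fail for every $m_t\ge2$.

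\section{Numerical results}
\label{sec:num}
The following check plays no part in the proofs. For $m_t=m_r=2$ and $m=6$, the exact formula \cite[Theorem~1]{DFS} reads
\begin{equation}
C_{2,2}^{6,\rho}=\int_0^1\ln(1+\rho\lambda)\,p(\lambda)\,d\lambda,
\label{eq:exact}
\end{equation}
with $p(\lambda)=(1-\lambda)^2\left(3+5(1-4\lambda)^2\right)$. Direct integration gives
\[
\int_0^1\lambda\,p(\lambda)\,d\lambda=\frac23,
\qquad
\int_0^1p(\lambda)\ln\lambda\,d\lambda=-\frac{101}{30}.
\]
These values agree with the two corollaries, since $m_tm_r/m=2/3$ and $a_0+a_1=77/60+25/12=101/30$. Table~\ref{tab:num} compares the bounds with \eqref{eq:exact}.

\begin{table}[h]
\centering
\caption{Capacity and bounds in nats, $m_t=m_r=2$, $m=6$}
\label{tab:num}
\begin{tabular}{ccccc}
\toprule
$\rho$ (dB) & Lower \eqref{eq:low} & Lower \eqref{eq:sharp} & Exact \eqref{eq:exact} & Upper \eqref{eq:up}\\
\midrule
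0  & 0.341  & 0.362  & 0.537  & 0.575\\
10 & 2.100  & 2.136  & 2.492  & 2.933\\
20 & 5.949  & 5.956  & 6.116  & 7.072\\
30 & 10.460 & 10.460 & 10.494 & 11.624\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:concl}
For $m_t\le m_r\le m$ and any SNR per excited mode, the two capacity bounds of \cite{NB} follow from the two immediate estimates of the minimum in \eqref{eq:gram}. Each estimate involves only the projection of one uniform unit vector on a subspace. The constants then come from a symmetry argument and a telescoping sum, with no use of the eigenvalue distribution of the channel.

\end{document}
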